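# LOCATING THE GENERALIZATION HORIZON OF LINEAR GRAPH IMPLICIT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph implicit model (GIM) supervised on the first $l$ nodes of a chain can label nodes far beyond them. A recent analysis attributes this to a stable equilibrium of the learning dynamics that is correct at every length, but it assumes exactly aligned initial weights. We ask how far the same linear model generalizes without alignment. From initialization of scale $\varepsilon$, in any direction outside a linear subspace, gradient flow reaches zero loss and is correct on at least a constant times $\varepsilon^{-l}$ nodes. This exponent is exact on an open set of directions whenever the width $d$ is at least $l$. On that set the horizon grows in steps, $\varepsilon^{-2},\varepsilon^{-3},\dots,\varepsilon^{-l}$, and each step takes a factor $\varepsilon^{-2}$ more training time. For Gaussian initialization, large width and $l\ge3$, the learned per-hop gain is asymptotically $1+2Z\varepsilon^l/\sqrt d$, with $Z$ standard normal.

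## 1 INTRODUCTION

A message-passing network of fixed depth sees a bounded neighborhood of each node. Graph implicit models remove this restriction by defining embeddings through a fixed-point equation (Gu et al., 2020; Liu et al., 2021). Their standard demonstration is a chain whose first node holds a bit that all other nodes must recover.

Anonymous (2027) call this the $(1,L)$ task and make it harder by supervising only the first $l$ nodes. They study a linear GIM whose propagation matrix is trained freely. If the input and readout vectors start equal and lie in one eigenmode, training reduces to two scalars. The reduced system has a locally stable equilibrium that is correct on every chain. The same paper shows that uniformly contractive GIMs lose a distant signal exponentially fast.

These results sit next to each other in parameter space. The equilibrium has per-hop gain exactly one, and any smaller gain eventually loses the bit. Random weights are never aligned, and a wide model can fit the prefix with many different gains. We therefore ask: *how far beyond the supervised prefix does the trained model reach, and what does one more supervised node buy?*

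Our contributions are:

- We prove convergence to zero loss from small initialization, without alignment or symmetry. The model is then correct on at least a constant times $\varepsilon^{-l}$ nodes (Theorem 2.3).
- We show that this exponent is sharp, and determine the horizon at intermediate training times, including its leading constant (Theorem 3.1).
- For Gaussian initialization, we show that this description holds with probability tending to one as the width grows, and we compute the limiting law of the gain (Theorem 3.2).

The closest earlier theorem, for linear recurrent networks, assumes symmetric weights and convergence to zero loss (Cohen-Karlik et al., 2023). Appendix A gives a fuller comparison.

## 2 Generalization on simple chains without alignment

**Setting.** We use the free-matrix surrogate of Anonymous (2027). On a directed chain with input bit $b$, the equilibrium embeddings are the rows $H_1=bv^\top$ and $H_{i+1}=H_iM$. Node $i$ has score $H_iu$ and label $b$. The parameters are $\theta=(M,u,v)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d$.

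The input $b=0$ is always fitted. For $b=1$, node $k+1$ has score $s_k=v^\top M^ku$ and residual $r_k=s_k-1$. Fix $l\ge2$ and put $r=(r_0,\dots,r_{l-1})$. Training follows

$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L=\tfrac12|r|^2,\tag{1}$$

where $|\cdot|$ is the Euclidean or Frobenius norm. Define the *horizon*

$$\mathcal H(\theta)=\inf\{k\ge0:\ |s_k-1|\ge\tfrac12\}.$$

Thresholding at $1/2$ labels every chain of length at most $\mathcal H(\theta)$ correctly.

**Proposition 2.1 (What fitting alone implies).** *If $d<l$, every zero-loss model has infinite horizon. If $d\ge l$, some zero-loss model has horizon $l$.*

For a wide model, generalization must therefore come from the training dynamics.

**Assumption 2.2 (Small initialization).** The flow starts at $\varepsilon\theta_0$, where $\theta_0=(M_0,u_0,v_0)$ is fixed and $u_0+v_0\ne0$.

Unless stated otherwise, limits are taken as $\varepsilon\downarrow0$. Constants may depend on $l,d,\theta_0$, but not on $\varepsilon$, time or node position.

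**Theorem 2.3 (Generalization from small initialization).** *Under Assumption 2.2 and for small $\varepsilon$, the flow (1) converges to a zero-loss model $\theta(\infty)$ with*

$$\mathcal H(\theta(\infty))\ge C^{-1}\varepsilon^{-l}.$$

*Moreover, there is $T_0=O(\log(1/\varepsilon))$ such that $\mathcal H(\theta(t))\ge C^{-1}\min\{\varepsilon^{-l},\varepsilon^{-1}\sqrt{t-T_0}\}$ for all $t>T_0$.*

Training creates one mode with gain near one, while the other modes keep weights of size $O(\varepsilon)$. They contribute $O(\varepsilon^{k+2})$ to $s_k$, so the last two supervised nodes determine the gain to within $O(\varepsilon^l)$. The main difficulty is to keep these modes small for all time, since the loss is highly degenerate in their directions. The proofs are in Appendices B and C.

## 3 Stagewise growth of the horizon

After time $T_0$, the matrix $M$ has a simple eigenvalue $\lambda_1$ near one, which we call the *gain*. Its other eigenvalues are $O(\varepsilon)$.

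**Theorem 3.1 (Exact horizon).** *Let $d\ge l$. There is a nonempty open set $\Omega$ of directions $\theta_0$, each with nonzero constants $\Lambda_0,\dots,\Lambda_{l-2}$, for which the following holds. Let $\alpha\in(0,\infty]$ be different from $2,4,\dots,2(l-2)$, and put $j=\min\{\lfloor\alpha/2\rfloor,l-2\}$. At time $t=\varepsilon^{-\alpha}$,*

$$\lambda_1=1+(\Lambda_j+o(1))\,\varepsilon^{j+2},\qquad 
\varepsilon^{j+2}\,\mathcal H\longrightarrow
\begin{cases}\log 2/|\Lambda_j|,&\Lambda_j<0,\\ \log(3/2)/\Lambda_j,&\Lambda_j>0.\end{cases}$$

*Both signs of $\Lambda_{l-2}$ occur on $\Omega$.*

The small modes first disturb node 1, and the gain shifts to compensate. Training removes that disturbance on the time scale $\varepsilon^{-2}$. The next disturbance, at node 2, is smaller by a factor $\varepsilon$ and is removed on the scale $\varepsilon^{-4}$. This continues until two supervised nodes remain. The leading mode fits those two by itself, so the last error in the gain is never corrected. Appendix D defines $\Omega$ and the constants through these stages.

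**Theorem 3.2 (Gaussian initialization).** *Fix $l$. Let $M_0$ have independent $\mathcal N(0,1/d)$ entries and be independent of $(u_0,v_0)$, with $u_0+v_0\neq0$ almost surely. As $d\to\infty$, we have $\Pr(\theta_0\in\Omega)\to1$, and the variables*

$$\frac{(l-j)(l-j+1)}{12}\,\sqrt d\,\Lambda_j,\qquad 1\le j\le l-2,$$

*converge in law to independent standard normals. In particular, $\sqrt d\,\Lambda_{l-2}\Rightarrow\mathcal N(0,4)$ for $l\ge3$.*

*Remark 3.3 (Connection with vanishing influence).* For $l\ge3$, each sign of $\Lambda_{l-2}$ has limiting probability one half. If the sign is negative, the trained model contracts in a suitable node norm with factor $\rho=\lambda_1$. It then obeys the vanishing-influence bound of Anonymous (2027), with $1-\rho$ of order $\varepsilon^l$, and misclassifies all sufficiently distant nodes. If the sign is positive, the thresholded labels remain correct but the scores diverge.

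## 4 Limitations and scope

The results concern gradient flow on the free-matrix surrogate. They do not cover the normalized parameterization of EIGNN, nonlinear GIMs or finite step sizes. The prefix and width are fixed as $\varepsilon\to0$, and the large-width limit is taken afterwards. Theorem 2.3 holds for every direction with $u_0+v_0\ne0$. Sharpness is proved on $\Omega$, and we do not know whether $\Omega$ has full measure at fixed width. We report no experiments.

## 5 Conclusion

Without alignment, the infinite horizon of the aligned model typically becomes a finite one, of order $\varepsilon^{-l}$. One more supervised node multiplies this order by $1/\varepsilon$, and multiplies the time scale needed to reach it by $1/\varepsilon^2$.

## A EXTENDED RELATED WORK

**Aligned Learning Dynamics.** Mode-wise reductions appear in Saxe et al. (2014) and, for recurrent networks, in Proca et al. (2025). The system (2) below and the local stability of its equilibrium are from Anonymous (2027). Bordelon et al. (2025) describe how a linear recurrent network learns to integrate through an outlying eigenvalue, using an infinite-horizon loss. With a finite prefix, our results show that the horizon is set by the small modes that such reductions omit.

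**Temporal Extrapolation.** The loss (1) is also that of a linear recurrent network fitting a constant impulse response. Cohen-Karlik et al. (2022; 2023) prove extrapolation for symmetric $M$ and $u=v$. The latter paper also shows that, with symmetric $M$, small random initialization leads to approximate balance at some time. Slutzky et al. (2025) prove both generalization and its failure for diagonal models with fixed input and output vectors. Kamber and Parhi (2026) study how the learning rate selects among interpolants. To our knowledge, the exponent $l$, the stages and the limit law are new.

**Proof Techniques.** Following a limiting trajectory out of the origin is a standard approach to small initialization (Li et al., 2021). The conserved matrix in Appendix B is the classical imbalance of a linear realization (Helmke and Moore, 1994). The entropy in Lemma B.1 is familiar from quadratically parameterized models (Woodworth et al., 2020).

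We also use a theorem of D'Acunto and Kurdyka (2021). Inside a ball of radius $\varrho$, a gradient trajectory of a real polynomial has length at most $A\varrho$, where $A$ depends only on the degree and the number of variables.

## B Approach to the aligned equilibrium

### B.1 Proof of Proposition 2.1

*Proof.* By Cayley–Hamilton, the sequence $(r_k)_{k\ge0}$ satisfies the recurrence with characteristic polynomial $(z-1)\det(zI-M)$. If $d<l$ and the loss is zero, its first $d+1$ terms vanish, so all terms vanish.

If $d\ge l$, let $M$ be the nilpotent shift on the first $l$ basis vectors. Let $u$ be the first of them and $v$ their sum. Then $s_k=1$ for $k<l$ and $s_l=0$. □

### B.2 The aligned trajectory

All sums over $k$ run up to $l-1$. For $M=\lambda ee^\top$ and $u=v=\sqrt c\,e$ with $|e|=1$, the flow is

$$\dot c=2c\sum_{k\ge0}\lambda^k(1-c\lambda^k),\qquad \dot\lambda=c\sum_{k\ge1}k\lambda^{k-1}(1-c\lambda^k).\tag{2}$$

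The ratio $d\lambda/dc$ extends smoothly to the origin, where it equals $1/2$. Hence exactly one orbit $(\bar c,\bar\lambda)$ leaves the origin into $c>0$. It has $\bar\lambda>0$ initially and approaches the origin exponentially as $t\to-\infty$.

**Lemma B.1.** *The equilibrium $(1,1)$ of (2) is exponentially stable, and $(\bar c,\bar\lambda)$ converges to it.*

*Proof.* The Jacobian at $(1,1)$ has rows $-2(l,\sum k)$ and $-(\sum k,\sum k^2)$. Its trace is negative and its determinant is positive, which gives stability.

The quadrant $c,\lambda>0$ is forward invariant, since $\dot\lambda=c$ at $\lambda=0$. Put $\Phi(s)=s\log s-s+1$ and $V=\frac12\Phi(c)+\frac14\Phi(\lambda^2)$. With $s_k=c\lambda^k$,

$$\dot V=\sum_{k\ge0}s_k(1-s_k)\log s_k\le0.$$

Thus the orbit is bounded. The loss decreases strictly away from equilibria, starting from $l/2$, which is its value on $c=0$. Every limit point is therefore an equilibrium with $c>0$, and hence with $\lambda>0$. There $\dot V=0$, which forces $s_0=s_1=1$. □

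Define

$$\kappa_1=\sum_{k\ge2}(k-1)\lambda^{k-2}(1-c\lambda^k),\quad \kappa_2=\sum_{k\ge1}\lambda^{k-1}(1-c\lambda^k),\quad \kappa=c\kappa_1-\lambda\kappa_2.$$

Since $\kappa$ vanishes at $(0,0)$ and at $(1,1)$, the number $m=\exp\int_{\mathbb R}\kappa(\bar c,\bar\lambda)\,dt$ is finite and positive.

### B.3 Tracking the misalignment

Whenever $u+v\ne0$, we can write uniquely

$$u=\sqrt c\,(e+\zeta),\quad v=\sqrt c\,(e-\zeta),\quad M=\lambda ee^\top+E,\quad E=(x+y)e^\top+e(x-y)^\top+D,$$

with $|e|=1$, $x,y\perp e$ and $De=D^\top e=0$. Let $e_0,x_0,y_0,D_0$ be these quantities for $\theta_0$.

**Lemma B.2.** *At some time $T_0=O(\log(1/\varepsilon))$, we have $e\to e_0$, $|c-1|+|\lambda-1|+|r|=O(\varepsilon^2)$, and*

$$\varepsilon^{-1}(x,y,\zeta,D)\to(mx_0,\ y_0/m,\ -y_0/m,\ D_0).$$

*Proof.* **Equations of motion.** The loss is invariant under $(M,u,v)\mapsto(JMJ^{-1},Ju,J^{-\top}v)$. Differentiating at $J=I$ gives $\dot uu^\top-v\dot v^\top+\dot MM^\top-M^\top\dot M=0$. Adding the transpose shows that $uu^\top-vv^\top+MM^\top-M^\top M$ is constant, hence $O(\varepsilon^2)$. Applying this matrix to $e$ yields

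$$c\,\bigl(\zeta+(e^\top\zeta)e\bigr)=-\lambda y+O(\varepsilon^2+|E|^2).\tag{3}$$

With $\beta_k=1-s_k$, the flow reads

$$\dot u=\sum_{k\ge0}\beta_k(M^\top)^kv,\quad \dot v=\sum_{k\ge0}\beta_kM^ku,\quad \dot M=\sum_{k\ge1}\beta_k\sum_{a+b=k-1}(M^\top)^av\,(M^bu)^\top.$$

Let $\delta=|E|+|\zeta|\le1$ and let $(c,\lambda)$ be bounded. For $k\ge1$,

$$c^{-1/2}M^ku=\lambda^k(1+e^\top\zeta)e+\lambda^{k-1}(x+y)+O(\delta^2).$$

The same formula holds for $c^{-1/2}(M^\top)^kv$ with $y$ and $\zeta$ negated. Let $\zeta_\perp$ be the part of $\zeta$ orthogonal to $e$. Up to errors $O(\delta^2)$, we obtain $s_k=c\lambda^k$, $\dot e=\kappa_2x$, and

$$(I-ee^\top)\dot Me=c\kappa_1(x-y)-c\kappa_2\zeta_\perp,\qquad (I-ee^\top)\dot M^\top e=c\kappa_1(x+y)+c\kappa_2\zeta_\perp.$$

Also, $\dot c/c$ and $\dot\lambda$ agree with (2) up to $O(\delta^2)$. Now differentiate $x=\frac12(M+M^\top)e-\lambda e$, $y=\frac12(M-M^\top)e$ and $D=(I-ee^\top)M(I-ee^\top)$, and use (3). This gives

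$$\dot x=\kappa x+O(\delta^2),\qquad \dot y=-\kappa y+O(\delta^2+\varepsilon^2),\qquad \dot D=O(\delta^2).\tag{4}$$

**Leaving the origin.** While $|M|\le(|M_0|+1)\varepsilon$ and $|u|,|v|\le\varepsilon^{1/2}$, we have $(\dot u,\dot v)=(v,u)+O(\varepsilon)|(u,v)|$ and $\dot M=O(|u||v|)$. By Gronwall's inequality these bounds persist until $t_1=\frac13\log(1/\varepsilon)$, and on $[0,t_1]$

$$|(u,v)|=O(\varepsilon e^t),\qquad M=\varepsilon M_0+O(\varepsilon^{4/3}),\qquad u+v=\varepsilon e^t(u_0+v_0+o(1)).$$

At $t_1$, therefore, $c\asymp\varepsilon^{4/3}$, $\lambda=O(\varepsilon)$, $e\to e_0$ and $(x,y,D)/\varepsilon\to(x_0,y_0,D_0)$. By (3), $\delta=O(\varepsilon^{2/3})$.

**Following the aligned orbit.** Put $T_0=C_1\log(1/\varepsilon)$ with $C_1$ large, and provisionally stop the flow if $\delta$ reaches $\varepsilon^{3/5}$. Fix a small $\eta>0$ and divide $[t_1,T_0]$ into three parts.

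1. Until $c=\eta$, we have $\dot c/c\ge1$ and $|\dot\lambda|\le Cc+O(\varepsilon^{6/5})$. This part lasts at most $2\log(1/\varepsilon)$, and on it $|\lambda|\le C(c+\varepsilon)$. Hence $\int|\kappa|\le C\eta+o(1)$. The equation for $d\lambda/dc$ has error $O(\varepsilon^{6/5}/c)$, whose integral in $c$ tends to zero. So this part ends within $o(1)$ of the aligned orbit.
2. For a bounded time, $(c,\lambda)$ follows that orbit within $o(1)$ and comes within $\eta$ of $(1,1)$.
3. From the end $t_2$ of part 2, stability keeps $(c,\lambda)$ within $C\eta e^{-\nu(t-t_2)}+C\sup_{[t_2,t]}\delta^2$ of $(1,1)$, for a fixed $\nu>0$. Again $\int|\kappa|\le C\eta+o(1)$.

Thus $\int|\kappa|=O(1)$, and (4) gives $E=O(\varepsilon)$. Then (3) gives $\zeta=O(\varepsilon+\varepsilon^2/c)=O(\varepsilon^{2/3})$, so the flow is never stopped. In part 3 it gives $\delta=O(\varepsilon)$, which proves the $O(\varepsilon^2)$ estimate at $T_0$ when $C_1$ is large.

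Since $\eta$ is arbitrary, $\int_{t_1}^{T_0}\kappa\to\log m$. The errors in (4) integrate to $O(\varepsilon^{6/5}\log(1/\varepsilon))=o(\varepsilon)$, and $\int|\dot e|\to0$. The limits now follow from (4) and (3). □

## C Dynamics near the equilibrium

### C.1 A normal form

Rotations of the hidden space preserve the flow and the scores. Applying one that tends to the identity, we may assume $e(T_0)=e_0$. Then $\theta(T_0)=\theta^\star+O(\varepsilon)$, where $\theta^\star=(e_0e_0^\top,e_0,e_0)$. In the splitting $\mathbb Re_0\oplus e_0^\perp$, write

$$M=\begin{pmatrix}M_{11}&X^\top\\Y&M_\perp\end{pmatrix},\qquad u=(u_1,u_\perp),\qquad v=(v_1,v_\perp).$$

Let $P$ be the spectral projection of $M$ for its eigenvalue $\lambda_1$ near one, and let $P_\star=e_0e_0^\top$. The matrix $J=PP_\star+(I-P)(I-P_\star)$ is analytic near $\theta^\star$ and satisfies $J^{-1}MJ=\operatorname{diag}(\lambda_1,N)$. To first order, $J=I+\left(\begin{smallmatrix}0&-X^\top\\Y&0\end{smallmatrix}\right)$.

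Let $\tilde p$ and $\tilde q$ be the lower blocks of $J^{-1}u$ and $J^\top v$. Set

$$h=(r_0/\sqrt2,\ r_1-r_0),\qquad p=(I-N)(\lambda_1I-N)\tilde p/\sqrt2,\qquad q=\tilde q/\sqrt2.$$

To first order at $\theta^\star$,

$$h=\Bigl(\frac{u_1+v_1-2}{\sqrt2},\,M_{11}-1\Bigr),\quad p=\frac{u_\perp-Y}{\sqrt2},\quad q=\frac{v_\perp-X}{\sqrt2},\quad N=M_\perp.\tag{5}$$

These differentials are orthonormal. Adding linear coordinates $\gamma$ for the remaining directions gives an analytic chart $\psi=(h,p,q,N,\gamma)$ centered at $\theta^\star$, whose differential there is an isometry. For some scalar $c_1$ and every $k\ge0$,

$$s_k=c_1\lambda_1^k+f_k,\qquad f_k=2q^\top N^k(I-N)^{-1}(\lambda_1I-N)^{-1}p.\tag{6}$$

Writing $G_k(p,q,N)=q^\top N^kp$, we obtain the exact identity

$$r_{k+2}-(1+\lambda_1)r_{k+1}+\lambda_1r_k=2G_k(p,q,N).\tag{7}$$

Put $z=(h,z_0,\dots,z_{l-3})\in\mathbb R^l$, where $z_i=G_i(p,q,N)$. By (7), $r$ is an invertible linear function of $z$, with coefficients polynomial in $\lambda_1$. Hence $\mathcal L=\frac12z^\top Q(\lambda_1)z$ with $Q$ analytic and positive definite. Let

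$$\omega=Qz=(\omega_h,\omega_0,\dots,\omega_{l-3}),\qquad F=\Bigl(\omega_h,\ \sum_i\omega_i\nabla G_i(p,q,N),\ 0\Bigr).$$

The gradient of $\mathcal L$ in the chart is $F+O(\mathcal L)$. Euler's identity for homogeneous polynomials gives

$$\langle F,(h,p,0,0,0)\rangle=2\mathcal L,\qquad \langle F,(0,0,q,N,\gamma)\rangle=\sum_i(i+1)\omega_iz_i\ge-C_0\mathcal L.\tag{8}$$

The first identity implies $2\mathcal L\le|\psi||F|$. The metric in the chart is $I+O(|\psi|)$. On a fixed small ball about $\theta^\star$, it follows that

$$\dot\psi=-F+O(|\psi||F|),\qquad |\dot\theta|\asymp|\dot\psi|\asymp|F|.\tag{9}$$

### C.2 Proof of Theorem 2.3

*Proof.* Let $R=(C_0+1)(|h|^2+|p|^2)+|q|^2+|N|^2+|\gamma|^2$. By (8) and (9),

$$\dot R\le-\mathcal L+CR\,|\dot\theta|$$

while the trajectory is in the ball. The D'Acunto–Kurdyka theorem bounds $\int|\dot\theta|$ there by a constant. Gronwall's inequality and Lemma B.2 then give

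$$R(t)+\int_{T_0}^t\mathcal L\le CR(T_0)=O(\varepsilon^2).$$

So the trajectory never leaves the ball, and $\psi=O(\varepsilon)$ for all $t\ge T_0$. It has finite length and therefore converges. Since the loss is nonincreasing, $\mathcal L(t)\le C\varepsilon^2/(t-T_0)$, and the limit has zero loss.

For $T_0\le t\le\infty$, we have $|f_k|\le(C\varepsilon)^{k+2}$ and $c_1=1+r_0-f_0=1+O(\varepsilon^2)$. Thus, uniformly in $k$,

$$s_k=(1+O(\varepsilon^2))\lambda_1^k+O(\varepsilon^2).\tag{10}$$

Taking $k=l-1$ and $k=l-2$ in (6) gives

$$\lambda_1=\frac{1+r_{l-1}-f_{l-1}}{1+r_{l-2}-f_{l-2}}=1+O(|r|+\varepsilon^l).\tag{11}$$

Hence $\mathcal H\ge C^{-1}(|r|+\varepsilon^l)^{-1}$, which proves both bounds. □

## D The stages and their limiting law

### D.1 The limiting stages

Put $\varphi=(p,q,N)/\varepsilon$. It is bounded, and $z_i=\varepsilon^{i+2}G_i(\varphi)$. By Lemma B.2 and (5), $\varphi(T_0)$ converges to

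$$\varphi^0=\Bigl(-\frac{mx_0+2y_0/m}{\sqrt2},\ -\frac{mx_0-2y_0/m}{\sqrt2},\ D_0\Bigr).\tag{12}$$

Let $\Pi_j$ be the orthogonal projection onto the complement of $\nabla G_0,\dots,\nabla G_{j-1}$. For $0\le j\le l-3$, *stage $j$* is the solution of

$$\frac{d\varphi}{d\tau}=-G_j\,\Pi_j\nabla G_j,\qquad \varphi(0)=\varphi^j.\tag{13}$$

Call the stage *regular* if it converges to a point $\varphi^{j+1}$, with $\nabla G_0,\dots,\nabla G_j$ independent along the solution and at its limit. Inductively, $G_0,\dots,G_j$ then vanish at $\varphi^{j+1}$.

Let $\Omega$ consist of the $\theta_0$ with $u_0+v_0\ne0$ for which all stages are regular and

$$\Lambda_j:=\frac{12\,G_j(\varphi^j)}{(l-j)(l-j+1)}\ne0\qquad(0\le j\le l-2).$$

A regular stage follows the smooth field $\Pi_j\nabla G_j/|\Pi_j\nabla G_j|^2$ for the finite time $-G_j(\varphi^j)$. Hence $\Omega$ is open.

To see that $\Omega$ is nonempty for $d\ge l$, take orthonormal vectors $b_0,\dots,b_{l-2}$ in $e_0^\perp$. Let $N$ be the nilpotent shift $b_i\mapsto b_{i+1}$, and put $\varphi^{l-2}=(b_0,\pm b_{l-2},N)$. There $G_0=\dots=G_{l-3}=0$ and $G_{l-2}=\pm1$. The gradients are independent, because $\nabla_qG_i=b_i$. Follow the fields above for short nonzero times, in the order $j=l-3,\dots,0$. This produces a point $\varphi^0$ with regular stages and all $\Lambda_j\ne0$. By (12), every point $\varphi^0$ arises from some $\theta_0$.

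### D.2 Proof of Theorem 3.1

*Proof.* By (10), it suffices to prove the formula for $\lambda_1$. We construct times $T_j=O(\varepsilon^{-2j}\log(1/\varepsilon))$ with

$$\varphi(T_j)\to\varphi^j,\qquad |z(T_j)|=O(\varepsilon^{j+2}).\tag{14}$$

Lemma B.2 gives the case $j=0$. Assume (14) for some $j\le l-3$.

**Rescaling.** Set

$$\tau=\varepsilon^{2j+2}(t-T_j),\qquad \hat z=z/\varepsilon^{j+2},\qquad \hat\omega=Q\hat z,\qquad \hat{\mathcal L}=\mathcal L/\varepsilon^{2j+4}.$$

The last three are bounded for $\tau\ge0$, because the loss is nonincreasing. Equation (9) becomes

$$\frac{d(\psi/\varepsilon)}{d\tau}=-\hat F+O(\varepsilon|\hat F|),\qquad \hat F=\Bigl(\varepsilon^{-j-1}\hat\omega_h,\ \sum_i\varepsilon^{i-j}\hat\omega_i\nabla G_i(\varphi),\ 0\Bigr).$$

Since $\int_{T_j}^\infty|\dot\theta|^2dt=\mathcal L(T_j)$, both $\hat F$ and $d\varphi/d\tau$ are bounded in $L^2(0,\infty)$. In particular, the paths $\varphi$ are equicontinuous in $\tau$.

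Choose a compact neighborhood $U$ of the closed arc of stage $j$ on which $\nabla G_0,\dots,\nabla G_j$ are independent. Provisionally stop when $\varphi$ leaves $U$. Call the indices $h,0,\dots,j-1$ *fast*.

The terms of $\hat F$ with $i>j$ are $O(\varepsilon)$. By independence, its other coefficients are bounded in $L^2$ on bounded $\tau$-intervals. On such intervals,

$$\int|\hat\omega_{\rm fast}|^2d\tau=O(\varepsilon^2).\tag{15}$$

Let $z^*$ minimize $z^\top Q(1)z$ subject to $z_j=1$ and $z_i=0$ for $i>j$. Let $\mu>0$ be the minimum. Then $Q(1)z^*$ has zero fast components and $j$th component $\mu$. We have $\hat z_j=G_j(\varphi)$, $\hat z_i=O(\varepsilon)$ for $i>j$, and $Q=Q(1)+O(\varepsilon)$. Inverting the fast block of $Q(1)$ gives

$$|\hat z-G_j(\varphi)z^*|\le C(|\hat\omega_{\rm fast}|+\varepsilon).\tag{16}$$

**The limiting path.** Along a subsequence, $\varphi$ converges locally uniformly, and the coefficients of $\hat F$ converge weakly in $L^2$ on bounded intervals. By (15) and (16), $\hat\omega_j\to\mu G_j(\varphi)$. The limit therefore satisfies

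$$\frac{d\varphi}{d\tau}+\mu G_j\nabla G_j\in\operatorname{span}(\nabla G_0,\dots,\nabla G_{j-1}).$$

It also satisfies $G_i=0$ for $i<j$, since $G_i(\varphi)=\varepsilon^{j-i}\hat z_i$. So it is the solution of (13), run at speed $\mu$. That solution is unique and stays in the interior of $U$. Hence the whole family converges, and for small $\varepsilon$ no stop occurs on a given bounded interval.

The functions $\hat{\mathcal L}$ are monotone and converge locally in $L^1$ to the continuous function $\frac\mu2G_j^2$. They therefore converge at every fixed $\tau>0$.

**The gain before the stage.** Let $2j<\alpha<2j+2$. The time $t=\varepsilon^{-\alpha}$ corresponds to a value $\tau_\varepsilon$ with $\varepsilon^2\ll\tau_\varepsilon\ll1$. On $[0,\tau_\varepsilon]$, we have $\varphi\to\varphi^j$ uniformly. Write $g=G_j(\varphi^j)$.

By (15), $\hat\omega_{\rm fast}=o(1)$ at some point of this interval. There $\hat{\mathcal L}\le\frac\mu2g^2+o(1)$ by (16), and the same bound holds at $\tau_\varepsilon$ by monotonicity. This is the constrained minimum up to $o(1)$, so strict convexity gives $\hat z(\tau_\varepsilon)\to gz^*$.

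By (7), the limit $\hat r$ of $r/\varepsilon^{j+2}$ is thus the shortest vector whose second difference is $2g$ at index $j$ and zero at later indices. It vanishes for $k<j$. On the $n=l-j$ remaining positions it has the form

$$\hat r_k=2g\,\mathbf 1\{k=j\}+a+b(k-j),$$

where least squares gives

$$b=2g\,\frac{(n-1)/2}{n(n^2-1)/12}=\Lambda_j.$$

Since $j\le l-3$, we have $\hat r_{l-1}-\hat r_{l-2}=b$ and $f_{l-2},f_{l-1}=o(\varepsilon^{j+2})$. Equation (11) now gives $\lambda_1=1+(\Lambda_j+o(1))\varepsilon^{j+2}$.

**Passing to the next stage.** Suppose that $\varphi\in U$ and $|z|\ge C_2\varepsilon^{j+3}$, with $C_2$ large. The indices $i>j$ then contribute at most $\mathcal L$ to $\omega^\top z=2\mathcal L$. So $(\omega_h,\omega_0,\dots,\omega_j)$ has norm at least $C^{-1}|z|$. Independence of the gradients gives $|F|\ge C^{-1}\varepsilon^{j+1}|z|-C\varepsilon^{j+2}|z|$, and hence

$$|\nabla\mathcal L|\ge C^{-1}\varepsilon^{j+1}\sqrt{\mathcal L}.\tag{17}$$

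While (17) holds, the loss decays exponentially at rate at least $C^{-1}\varepsilon^{2j+2}$. Also $-\frac{d}{dt}\sqrt{\mathcal L}\ge C^{-1}\varepsilon^{j+1}|\dot\theta|$.

Let $T_{j+1}$ be the first time after $T_j$ at which $|z|\le C_2\varepsilon^{j+3}$. For small $\varepsilon$ it comes after any fixed $\tau_0$, because $G_j\ne0$ along (13). Between $\tau_0$ and $T_{j+1}$, the point $\varphi$ moves at most $C\hat{\mathcal L}(\tau_0)^{1/2}$ while it remains in $U$. This bound tends to zero if we let $\varepsilon\to0$ and then $\tau_0\to\infty$. So $\varphi$ remains in $U$, and $\varphi(T_{j+1})\to\varphi^{j+1}$. The decay rate gives the required bound on $T_{j+1}$. This proves (14) for $j+1$.

**The final gain.** For $j=l-3$ there are no indices $i>j$, so (17) needs no lower bound on $|z|$. For $l=2$ we have $z=h$, and (17) holds directly with $j=-1$.

In both cases the same length estimate shows that $\varphi\to\varphi^{l-2}$ uniformly on $[T_{l-2},\infty]$. Moreover, $r=o(\varepsilon^l)$ at $t=\varepsilon^{-\alpha}$ whenever $\alpha>2(l-2)$. By (11) and (6),

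$$\lambda_1-1=f_{l-2}+o(\varepsilon^l)=\bigl(2G_{l-2}(\varphi^{l-2})+o(1)\bigr)\varepsilon^l=(\Lambda_{l-2}+o(1))\varepsilon^l.\qquad\square$$

### D.3 Proof of Theorem 3.2

*Proof.* Here limits are in probability as $d\to\infty$, unless they are in law. Conditionally on $e_0$, the objects $x_0,y_0,D_0$ are independent. The two vectors have law $\mathcal N(0,I_{d-1}/(2d))$, and $D_0$ has independent $\mathcal N(0,1/d)$ entries on $e_0^\perp$. By (12), $G_0(\varphi^0)\ne0$ almost surely. This settles $l=2$, so let $l\ge3$.

**Stage zero.** Since $\nabla G_0=(q,p,0)$, this stage fixes $N$ and rescales $p+q$ and $p-q$ by reciprocal factors until their lengths agree. It is almost surely regular, and it ends with

$$|p+q|^2=|p-q|^2=4|x_0||y_0|\to2.$$

The constant $m$ has cancelled. The directions of $x_0$ and $y_0$ are asymptotically orthogonal. Thus at $\varphi^1=(p,q,N)$ we have $q\perp p$ and $|p|,|q|\to1$. The pair $(p,q)$ has a rotation-invariant law and is independent of $N=D_0$.

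**Values and gradients at $\varphi^1$.** Reveal $N$ successively on the Gram–Schmidt basis of $p,Np,N^2p,\dots$. Each new basis vector is sent to a fresh $\mathcal N(0,I_{d-1}/d)$ vector. That vector has length tending to one and is asymptotically orthogonal to the earlier ones. Hence $\langle N^ip,N^kp\rangle\to\mathbf 1\{i=k\}$ for fixed $i,k$. The same holds for $N^\top$ and $q$.

Given $(p,N,|q|)$, the direction of $q$ is uniform in $p^\perp$. It follows that the variables $\sqrt d\,G_j(\varphi^1)$, $1\le j\le l-2$, converge in law to independent standard normals. Furthermore,

$$\nabla G_j=\Bigl((N^\top)^jq,\ N^jp,\ \sum_{a+b=j-1}(N^\top)^aq\,(N^bp)^\top\Bigr).$$

So the Gram matrix of $\nabla G_0,\dots,\nabla G_{l-2}$ converges to $\operatorname{diag}(2,3,\dots,l)$.

**Later stages.** By the standard bound for Gaussian matrices, the operator norm of $N$ is at most $3$ with probability tending to one. On the ball of radius $d^{-1/4}$ about $\varphi^1$, the Hessians of the $G_j$ then have operator norms bounded in terms of $l$ alone. The Gram matrix therefore has the same limit uniformly on this ball.

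Inside the ball, each unit change of $G_j$ in stage $j$ moves $\varphi$ by at most one and changes each later $G_k$ by $o(1)$. By induction, the stages $1,\dots,l-3$ have total length $O_{\Pr}(d^{-1/2})$. With probability tending to one they stay in the ball and are regular, and

$$G_j(\varphi^j)=G_j(\varphi^1)+o_{\Pr}(d^{-1/2}),\qquad 1\le j\le l-2.$$

This gives the stated law. The limit has no atom at zero, so $\Pr(\theta_0\in\Omega)\to1$. □
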